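# A short proof of the partition formula for vectors of two-parameter Poisson–Dirichlet processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leisen and Lijoi determined the partition structure of two samples drawn from a pair of dependent $\sigma$-stable random measures, polynomially tilted with parameter $\theta>-\sigma$. We prove their formula by one substitution in the exponential formula for Poisson processes, followed by a gamma integral. No Palm formula, Faà di Bruno formula or approximation is needed. The same substitution gives their posterior characterization whenever the posterior is proper, and polar coordinates give their hypergeometric formula for the Lévy–Clayton copula with parameter $1/\sigma$. We also show that for $\theta\ne0$ the published formula describes a measure of total mass greater than one. It yields probabilities after division by this mass, which is finite if $\theta>-\sigma/2$.

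*AMS subject classifications:* 62F15, 60G57, 60G55.

*Keywords:* Bayesian nonparametrics; Completely random measures; Generating functional; Partial exchangeability; Poisson–Dirichlet process; Posterior distribution.

## 1. Introduction

A sample from a discrete random probability measure contains ties, and the law of the resulting partition is a basic ingredient of Bayesian nonparametric inference. For the Poisson–Dirichlet process PD$(\sigma,\theta)$, with $\sigma\in(0,1)$ and $\theta>-\sigma$, a given partition of $n$ observations into blocks of sizes $q_1,\dots,q_k$ has probability

$$\frac{\prod_{i=1}^{k-1}(\theta+i\sigma)}{(\theta+1)_{n-1}}\prod_{j=1}^k(1-\sigma)_{q_j-1},\tag{1}$$

where $(a)_q$ is the rising factorial. See [13]. The main result of Leisen and Lijoi [11, Theorem 1] is a two-sample analogue of (1). They evaluate it for a Lévy–Clayton copula [11, Theorem 3] and describe the posterior [11, Theorem 5]. Their model was extended to several samples in [17], and the underlying Lévy–Clayton vector was identified as a compound random measure in [6]. A posterior characterization for general normalized completely random vectors can be found in [1].

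The difficulty in all formulae of this kind is to show that a certain expectation factorizes over the blocks of the partition. We know of three ways in which this has been done.

The proof in [11] differentiates a Laplace transform by the multivariate Faà di Bruno formula and then shrinks neighbourhoods of the observed values. The posterior requires a further limit along refining partitions of the sample space.

A second approach makes the sample size a Poisson variable, as in [3,16]. In [16] the factorization is derived from a compound Poisson representation of the sample, together with a count of the labellings of the observations.

The third approach, which is the shortest known to us and the closest to ours, is Palm calculus. For one sample it is developed in [14, Lemma 5 and Corollary 6] and in [4,7,8], and it carries over to vectors. In its most economical form it has three ingredients: the multivariate Mecke equation [10, Theorem 4.4] removes the $k$ observed atoms, the exponential formula deals with the remaining ones, and a gamma integral accounts for the normalization. The factorization is then a special case of the Mecke equation, which needs its own proof, first for one point and then by induction on $k$.

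Our purpose is to show that the first of these ingredients can be dropped. The exponential formula, which is needed in any case, gives the factorization directly when it is applied to

$$h(y_1,y_2)=e^{-sy_1-ty_2}\Big(1+\sum_{j=1}^k x_j\,y_1^{n_{j,1}}y_2^{n_{j,2}}\Big),$$

where $n_{j,i}$ is the number of observations from sample $i$ in block $j$. There is one variable $x_j$ for each block, so the required coefficient is that of $x_1\cdots x_k$ in the exponential of a *linear* form. This coefficient is a single product, and there are no terms to count or discard.

Expanding a generating functional is a classical device in point process theory; see [12] and [2, Chapter 5]. The gamma integral and the associated latent variables are also standard [8,11,14]. What we contribute is the resulting proof of the theorems of [11], together with a correction to their normalizing constant.

Section 2 defines the model and explains this correction. Section 3 contains the complete proof of the partition formula. Section 4 treats the Lévy–Clayton case without the combinatorial identities of [11, Appendix A], and Section 5 derives the posterior. The claims about the normalizing constant are proved in the Appendix.

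## 2. The bivariate model

Let $\alpha$ be a non-atomic probability measure on a Polish space $\mathbb X$, and fix $\sigma\in(0,1)$ and $\theta>-\sigma$. Let $\nu$ be any measure on $(0,\infty)^2$ whose two marginals equal $\sigma y^{-1-\sigma}dy/\Gamma(1-\sigma)$. Take a Poisson process $\{(Z_a,\boldsymbol J_a):a\ge1\}$ with intensity $\alpha\otimes\nu$, where $\boldsymbol J_a=(J_{a,1},J_{a,2})$, and set

$$\tilde\mu_i=\sum_a J_{a,i}\,\delta_{Z_a},\qquad \tau_i=\tilde\mu_i(\mathbb X),\qquad \tilde p_i=\tilde\mu_i/\tau_i,\qquad i=1,2.$$

Each $\tau_i$ is a positive $\sigma$-stable variable. The $Z_a$ are almost surely distinct, since $\alpha$ is non-atomic.

Our tool is the *exponential formula* ([9, Section 3.2], [10, Theorem 3.9]): for every measurable $h:\mathbb X\times(0,\infty)^2\to(0,1]$,

$$\mathbb E\prod_a h(Z_a,\boldsymbol J_a)=\exp\Big\{-\int(1-h)\,d(\alpha\otimes\nu)\Big\}.\tag{2}$$

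For a pair $\boldsymbol r=(q_1,q_2)\neq(0,0)$ of non-negative integers, write $\boldsymbol y^{\boldsymbol r}=y_1^{q_1}y_2^{q_2}$ and

$$\psi(s,t)=\int(1-e^{-sy_1-ty_2})\,\nu(d\boldsymbol y),\qquad g_\nu(\boldsymbol r;s,t)=\int \boldsymbol y^{\boldsymbol r}e^{-sy_1-ty_2}\,\nu(d\boldsymbol y).$$

Note that $\psi(s,t)\le s^\sigma+t^\sigma$. By (2), the Laplace functional of $(\tilde\mu_1,\tilde\mu_2)$ at $f_1,f_2\ge0$ is $\exp\{-\int\psi(f_1,f_2)\,d\alpha\}$. Hence this is the vector of completely random measures in [11, Eq. (4)].

The data are $\boldsymbol D=(X_1,\dots,X_{n_1},Y_1,\dots,Y_{n_2})$. Given the Poisson process they are independent, the $X$'s with law $\tilde p_1$ and the $Y$'s with law $\tilde p_2$. We assume that $n_1+n_2\ge1$ and $\theta+n_i>0$ for $i=1,2$. These conditions hold automatically when both samples are non-empty.

It remains to introduce the tilting. Put $c_\theta=\Gamma(\theta+1)/\Gamma(\theta/\sigma+1)$. Then $\mathbb E[c_\theta\tau_i^{-\theta}]=1$, and weighting $\mathbb P$ by $c_\theta\tau_i^{-\theta}$ turns $\tilde p_i$ into a PD$(\sigma,\theta)$ process [14,15]. The joint law in [11] is specified by the first display in the proof of Theorem 1 there, which applies both weights at once. It is the measure

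$$d\mathbb Q=c_\theta^2\,(\tau_1\tau_2)^{-\theta}\,d\mathbb P.\tag{3}$$

Because $\tau_1$ and $\tau_2$ are dependent, the total mass

$$m=c_\theta^2\,\mathbb E[(\tau_1\tau_2)^{-\theta}]$$

equals one only for $\theta=0$; see Proposition 4. We work with $\mathbb Q$ itself, so that our formulae are exactly those printed in [11]. Whenever $m<\infty$, and in particular for $\theta>-\sigma/2$, the corresponding prior is $\mathbb Q/m$. Its marginals need not be PD$(\sigma,\theta)$: if $\nu$ is carried by the diagonal, they are PD$(\sigma,2\theta)$.

## 3. The partition formula

Fix a partition $\pi$ of the $n_1+n_2$ observation labels into blocks $B_1,\dots,B_k$. Let $n_{j,i}$ be the number of labels from sample $i$ in $B_j$, and set $\boldsymbol r_j=(n_{j,1},n_{j,2})$ and $\boldsymbol n_i=(n_{1,i},\dots,n_{k,i})$. Let $E_\pi$ be the event that the ties in $\boldsymbol D$ induce $\pi$. On this event, $Z_j^*$ denotes the value common to block $B_j$. The quantity evaluated in [11, Theorem 1] is

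$$\Pi_k^{(n_1,n_2)}(\boldsymbol n_1,\boldsymbol n_2)=\mathbb Q(E_\pi).$$

The event $E_\pi$ occurs when each block selects one atom and different blocks select different atoms. Thus, for a product $A=A_1\times\dots\times A_k$ of Borel sets,

$$\mathbb P[E_\pi,\ \boldsymbol Z^*\in A\mid\tilde\mu_1,\tilde\mu_2]=\frac{W(A)}{\tau_1^{n_1}\tau_2^{n_2}},\qquad W(A)=\sum_{\substack{a_1,\dots,a_k\\ \text{distinct}}}\ \prod_{j=1}^k\mathbb 1_{A_j}(Z_{a_j})\,\boldsymbol J_{a_j}^{\boldsymbol r_j}.\tag{4}$$

The following lemma is the factorization. Constant functions $u$ and $v$ suffice for the partition formula, and the general case will give the posterior.

**Lemma 1.** *Let $u,v:\mathbb X\to[\delta,\infty)$ be bounded and measurable, with $\delta>0$. Then*

$$\mathbb E\big[e^{-\tilde\mu_1(u)-\tilde\mu_2(v)}\,W(A)\big]=e^{-\int\psi(u,v)\,d\alpha}\prod_{j=1}^k\int_{A_j}g_\nu(\boldsymbol r_j;u,v)\,d\alpha.\tag{5}$$

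**Proof.** Put

$$h(z,\boldsymbol y)=e^{-u(z)y_1-v(z)y_2}\Big(1+\sum_{j=1}^kx_j\mathbb 1_{A_j}(z)\,\boldsymbol y^{\boldsymbol r_j}\Big).$$

Every $\boldsymbol y^{\boldsymbol r_j}$ has a positive coefficient in the series of $e^{\delta(y_1+y_2)}-1$. Hence there is an $\varepsilon>0$ such that $0<h\le1$ for all $\boldsymbol x\in[0,\varepsilon]^k$. For these $\boldsymbol x$, formula (2) reads

$$\mathbb E\Big[e^{-\tilde\mu_1(u)-\tilde\mu_2(v)}\prod_a\Big(1+\sum_jx_j\mathbb 1_{A_j}(Z_a)\boldsymbol J_a^{\boldsymbol r_j}\Big)\Big]=\exp\Big\{-\int\psi(u,v)\,d\alpha+\sum_jx_j\int_{A_j}g_\nu(\boldsymbol r_j;u,v)\,d\alpha\Big\}.$$

The first integral is finite because $u$ and $v$ are bounded, and the others are then finite because $h\le1$. On the left, expand the product and take expectations term by term, as all terms are non-negative. The two sides are now convergent power series that agree on $[0,\varepsilon]^k$. Their coefficients of $x_1\cdots x_k$ are the two sides of (5). □

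The main result follows by integration.

**Theorem 1** ([11, Theorem 1]). *In the model of Section 2, for every partition $\pi$,*

$$\Pi_k^{(n_1,n_2)}(\boldsymbol n_1,\boldsymbol n_2)=\frac{\sigma^2}{\Gamma^2(\theta/\sigma)\,(\theta)_{n_1}(\theta)_{n_2}}\int_{(0,\infty)^2}\Phi_\pi(s,t)\,ds\,dt,\tag{6}$$

*where*

$$\Phi_\pi(s,t)=s^{\theta+n_1-1}t^{\theta+n_2-1}e^{-\psi(s,t)}\prod_{j=1}^kg_\nu(\boldsymbol r_j;s,t).$$

*The equality holds in $(0,\infty]$, and at $\theta=0$ the constant is read as its limit $1/(\Gamma(n_1)\Gamma(n_2))$. If $m<\infty$, the probability of $\pi$ under $\mathbb Q/m$ is (6) divided by $m$.*

**Proof.** Write $W=W(\mathbb X^k)$. By (3), (4) and the gamma integral $\tau^{-b}=\Gamma(b)^{-1}\int_0^\infty s^{b-1}e^{-s\tau}ds$,

$$\mathbb Q(E_\pi)=c_\theta^2\,\mathbb E\Big[\frac{W}{\tau_1^{\theta+n_1}\tau_2^{\theta+n_2}}\Big]=\frac{c_\theta^2}{\Gamma(\theta+n_1)\Gamma(\theta+n_2)}\int_{(0,\infty)^2}s^{\theta+n_1-1}t^{\theta+n_2-1}\,\mathbb E\big[e^{-s\tau_1-t\tau_2}W\big]\,ds\,dt.$$

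By Lemma 1 with $u\equiv s$ and $v\equiv t$, the integrand is $\Phi_\pi(s,t)$. The constant is the one in (6), because $c_\theta=\sigma\Gamma(\theta)/\Gamma(\theta/\sigma)$ for $\theta\ne0$ and $c_0=1$. □

The argument is the same for any number of samples. With one sample, $\psi(s)=s^\sigma$ and $g_\nu(q;s)=\sigma(1-\sigma)_{q-1}s^{\sigma-q}$, and it gives (1).

Replacing $W$ by $W(A)$ in the proof multiplies the result by $\prod_j\alpha(A_j)$. So, if $m<\infty$, the distinct values are independent with law $\alpha$ given the partition. Taking $n_1=n_2=1$ and distinguishing whether $X_1=Y_1$, we get for Borel sets $B,C$

$$\mathbb E_{\mathbb Q/m}[\tilde p_1(B)\tilde p_2(C)]=\alpha(B)\alpha(C)+\frac{\Pi_1^{(1,1)}(1,1)}{m}\,\big[\alpha(B\cap C)-\alpha(B)\alpha(C)\big].$$

This is [11, Theorem 2] with the factor $1/m$ supplied.

## 4. The Lévy–Clayton case

The Lévy–Clayton copula with parameter $1/\sigma$ corresponds to the intensity [11, Eq. (15)]

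$$\nu(d\boldsymbol y)=\frac{\sigma(1+\sigma)}{\Gamma(1-\sigma)}(y_1+y_2)^{-\sigma-2}\,dy_1\,dy_2.\tag{7}$$

To evaluate (6) we need only Euler's integral [5, 9.111]: for $c>a>0$ and $0\le x<1$,

$$\int_0^1w^{a-1}(1-w)^{c-a-1}(1-xw)^{-b}\,dw=\frac{\Gamma(a)\Gamma(c-a)}{\Gamma(c)}\,{}_2F_1(a,b;c;x).\tag{8}$$

Set $\bar n_j=n_{j,1}+n_{j,2}$ and

$$\zeta_k(\boldsymbol n_1,\boldsymbol n_2;z)=\prod_{j=1}^k\frac{n_{j,1}!\,n_{j,2}!}{(\bar n_j+1)!}\,\frac{{}_2F_1(n_{j,2}+1,\bar n_j-\sigma;\bar n_j+2;1-z)}{{}_2F_1(1,-\sigma;2;1-z)}.$$

**Theorem 2** ([11, Theorem 3]). *Let $\nu$ be given by (7), and let $n_1,n_2\ge1$. If $2\theta+k\sigma>0$, then*

$$\begin{aligned}\Pi_k^{(n_1,n_2)}(\boldsymbol n_1,\boldsymbol n_2)={}&\frac{\sigma^{k+1}\,\Gamma(2\theta/\sigma+k)}{\Gamma^2(\theta/\sigma)\,(\theta)_{n_1}(\theta)_{n_2}}\prod_{j=1}^k(1-\sigma)_{\bar n_j-1}\int_0^1\Big(\frac{1-z}{1-z^{\sigma+1}}\Big)^{2\theta/\sigma}\\&\times\big[z^{\theta+n_2-1}\zeta_k(\boldsymbol n_1,\boldsymbol n_2;z)+z^{\theta+n_1-1}\zeta_k(\boldsymbol n_2,\boldsymbol n_1;z)\big]\,dz,\end{aligned}\tag{9}$$

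*with the same convention at $\theta=0$. In the only remaining case, $k=1$ and $\theta\le-\sigma/2$, the left side is infinite.*

**Proof.** In the coordinates $\boldsymbol y=\rho\,(1-w,w)$, the measure (7) is $\sigma(1+\sigma)\rho^{-1-\sigma}d\rho\,dw/\Gamma(1-\sigma)$ on $(0,\infty)\times(0,1)$. Put $L=s(1-w)+tw$. Integration over $\rho$ gives

$$\psi(s,t)=(1+\sigma)\int_0^1L^\sigma dw,\qquad g_\nu(\boldsymbol r_j;s,t)=\sigma(1+\sigma)(1-\sigma)_{\bar n_j-1}\int_0^1(1-w)^{n_{j,1}}w^{n_{j,2}}L^{\sigma-\bar n_j}dw.$$

These functions are homogeneous in $(s,t)$, of degrees $\sigma$ and $\sigma-\bar n_j$. At $(s,t)=(1,z)$ with $0<z<1$ we have $L=1-(1-z)w$. Hence $\psi(1,z)=(1-z^{\sigma+1})/(1-z)$ and, by (8),

$$\prod_{j=1}^k\frac{g_\nu(\boldsymbol r_j;1,z)}{\psi(1,z)}=\sigma^k\,\zeta_k(\boldsymbol n_1,\boldsymbol n_2;z)\prod_{j=1}^k(1-\sigma)_{\bar n_j-1}.\tag{10}$$

On the region $t<s$, substitute $t=sz$. By homogeneity,

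$$\int_{t<s}\Phi_\pi\,ds\,dt=\int_0^1z^{\theta+n_2-1}\prod_{j=1}^kg_\nu(\boldsymbol r_j;1,z)\Big(\int_0^\infty s^{2\theta+k\sigma-1}e^{-s^\sigma\psi(1,z)}ds\Big)dz.$$

The inner integral diverges if $2\theta+k\sigma\le0$. Otherwise it equals $\sigma^{-1}\Gamma(2\theta/\sigma+k)\,\psi(1,z)^{-2\theta/\sigma-k}$, and (6) and (10) give the first summand in (9). Since (7) is symmetric, the region $s<t$ gives the second. □

## 5. The posterior distribution

We return to a general $\nu$. Adjoin variables $S$ and $T$ which, given the random measures and the data, are independent and gamma distributed, with shapes $\theta+n_1$, $\theta+n_2$ and rates $\tau_1$, $\tau_2$.

Suppose that $\mathbb Q(E_\pi)<\infty$, which by Theorem 1 means that $\Phi_\pi$ is integrable. Define

$$\mathbb Q_\pi=\frac{\mathbb Q(\,\cdot\,\cap E_\pi)}{\mathbb Q(E_\pi)},\qquad f_\pi=\frac{\Phi_\pi}{\int\Phi_\pi\,ds\,dt}.$$

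If $m<\infty$, then $\mathbb Q_\pi$ is $\mathbb Q/m$ conditioned on $E_\pi$. If $m=\infty$, it is the usual formal conditioning of an improper prior. On $E_\pi$, observing $\boldsymbol D$ is the same as observing $\boldsymbol Z^*$.

**Theorem 3** ([11, Theorem 5]). *Assume $\mathbb Q(E_\pi)<\infty$. Under $\mathbb Q_\pi$, the pair $(S,T)$ has density $f_\pi$ given $\boldsymbol D$. Given $\boldsymbol D$ and $(S,T)=(s,t)$, the vector $(\tilde\mu_1,\tilde\mu_2)$ is distributed as*

$$(\tilde\mu_1^*,\tilde\mu_2^*)+\sum_{j=1}^k(M_{j,1},M_{j,2})\,\delta_{Z_j^*},\tag{11}$$

*where the $k+1$ summands are independent and*

1. *$(\tilde\mu_1^*,\tilde\mu_2^*)$ is a vector of completely random measures with intensity $\alpha(dz)\,e^{-sy_1-ty_2}\nu(d\boldsymbol y)$;*
2. *$(M_{j,1},M_{j,2})$ has law $\boldsymbol y^{\boldsymbol r_j}e^{-sy_1-ty_2}\nu(d\boldsymbol y)/g_\nu(\boldsymbol r_j;s,t)$.*

**Proof.** Let $f_1,f_2\ge0$ be bounded measurable functions on $\mathbb X$, and let $B\subset(0,\infty)^2$ be a Borel set. In the product of the weight (3), the probability (4) and the two gamma densities, all powers of $\tau_1$ and $\tau_2$ cancel. Therefore

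$$\mathbb E_{\mathbb Q_\pi}\big[e^{-\tilde\mu_1(f_1)-\tilde\mu_2(f_2)}\,\mathbb 1_A(\boldsymbol Z^*)\,\mathbb 1_B(S,T)\big]=\frac{\int_Bs^{\theta+n_1-1}t^{\theta+n_2-1}\,\mathbb E\big[e^{-\tilde\mu_1(s+f_1)-\tilde\mu_2(t+f_2)}W(A)\big]\,ds\,dt}{\int\Phi_\pi\,ds\,dt}.$$

By Lemma 1 with $u=s+f_1$ and $v=t+f_2$, this equals

$$\int_B\int_A\Big\{e^{-\int[\psi(s+f_1,t+f_2)-\psi(s,t)]\,d\alpha}\prod_{j=1}^k\frac{g_\nu(\boldsymbol r_j;s+f_1(z_j),t+f_2(z_j))}{g_\nu(\boldsymbol r_j;s,t)}\Big\}\,\alpha^{k}(d\boldsymbol z)\,f_\pi(s,t)\,ds\,dt.$$

Taking $f_1=f_2=0$ shows that $\boldsymbol Z^*$ and $(S,T)$ are independent, with law $\alpha^k$ and density $f_\pi$ respectively.

For general $f_1,f_2$, the exponential in braces is the Laplace functional of $(\tilde\mu_1^*,\tilde\mu_2^*)$, by (2). The $j$th ratio is $\mathbb E\,e^{-M_{j,1}f_1(z_j)-M_{j,2}f_2(z_j)}$. The expression in braces is thus the Laplace functional of (11) with $\boldsymbol Z^*=\boldsymbol z$. Laplace functionals determine the law of a pair of finite random measures, and the sets $A\times B$ form a generating $\pi$-system. Hence the joint law is the one stated. □

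## Appendix A. The total mass

The following result is needed only to interpret (6) as a probability. The proofs of (6), (9) and Theorem 3 do not use it.

**Proposition 4.** *In the model of Section 2, $m=1$ if $\theta=0$, and $m\in(1,\infty]$ otherwise. If $\theta>-\sigma/2$, then $m<\infty$. For the intensity (7), this condition is also necessary.*

**Proof.** The case $\theta=0$ is clear. For $\theta\neq0$ there is a constant $b>0$ such that

$$x^{-\theta}=b\int_0^\infty\varphi(sx)\,s^{\theta-1}ds,\qquad x>0,$$

where $\varphi(x)=e^{-x}$ if $\theta>0$, and $\varphi(x)=1-e^{-x}$ if $-\sigma<\theta<0$. In both cases, for $s,t>0$,

$$\operatorname{cov}\big(\varphi(s\tau_1),\varphi(t\tau_2)\big)=e^{-\psi(s,t)}-e^{-\psi(s,0)-\psi(0,t)}.$$

This is strictly positive, because

$$\psi(s,0)+\psi(0,t)-\psi(s,t)=\int(1-e^{-sy_1})(1-e^{-ty_2})\,\nu(d\boldsymbol y)>0.$$

Integration against $b^2(st)^{\theta-1}ds\,dt$ gives $\mathbb E[(\tau_1\tau_2)^{-\theta}]>\mathbb E[\tau_1^{-\theta}]\,\mathbb E[\tau_2^{-\theta}]=c_\theta^{-2}$, that is, $m>1$.

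If $2\theta>-\sigma$, the Cauchy–Schwarz inequality gives $m\le c_\theta^2/c_{2\theta}<\infty$. The last assertion follows from the case $k=1$ of Theorem 2. □

The values (6) sum to $m$ over all partitions. For $\theta\ne0$ they therefore cannot be the partition probabilities of any model, however the joint law is defined, and the division by $m$ in Theorem 1 is necessary.
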